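# How much adaptiveness does variational measurement-based quantum computation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variational measurement-based quantum computation, each measurement byproduct is corrected with a trainable probability $p$, and the Pauli part of the remaining byproducts is removed at the end. This generative model has so far been compared with other quantum models. Here we ask for which $p$ a classical computer can replace it, and find different answers for sampling and for training. At $p=0$ the model can be sampled in classical polynomial time. For every fixed $p>0$, classical sampling with multiplicative error would collapse the polynomial hierarchy. So would sampling with small constant error in total variation, under the average-case conjecture used for IQP circuits. In contrast, for every fixed $p<1$, each output correlator can be approximated in deterministic polynomial time, for all angles and at any depth. The training loss and its gradient are then classically accessible, although estimating a correlator is BQP-hard at $p=1$. Without the final Pauli correction, the model can be sampled approximately in classical polynomial time for every fixed $p<1$.

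## 1 Introduction

Measurement-based quantum computation (MBQC) relies on feed-forward. Every measurement may leave a Pauli byproduct, and later measurement bases are adapted to compensate for it. Majumder *et al.* [1] made this adaptiveness a variational parameter by correcting each byproduct only with probability $p$. They obtained two generative models. In the first, $\mathcal E_c$, the uncorrected byproducts are ignored. In the second, $\tilde{\mathcal E}_c$, they are propagated to the output and removed there, so that their only effect is to flip the signs of rotation angles. The second model performed better numerically.

In this work, we ask how much adaptiveness $\tilde{\mathcal E}_c$ needs in order to escape classical simulation. Uncorrected byproducts resemble noise, so one might expect a threshold somewhere between $p=0$ and $p=1$. The usual theory of noisy circuits does not settle the matter. A single byproduct flips angles throughout its future light cone, and yet the output need not approach the uniform distribution at any depth.

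We show that there are two thresholds, located at opposite ends of the interval.

| Model | Sampling | Estimating a correlator |
|---|---|---|
| $\tilde{\mathcal E}_c$, $p=0$ | polynomial time (Theorem 1) | polynomial time |
| $\tilde{\mathcal E}_c$, fixed $0<p<1$ | hard (Theorem 2) | polynomial time (Theorem 3) |
| either model, $p=1$ | hard | BQP-hard |
| $\mathcal E_c$, fixed $p<1$ | polynomial time (Proposition 1) | polynomial time |

Thus every partially adaptive version of $\tilde{\mathcal E}_c$ has a classically computable training loss, while producing its samples is hard in the worst case under standard assumptions. Hardness needs only unreliable feed-forward between the first two layers. The classical algorithm needs no randomness in the angles and no restriction on the depth.

The paper is organized as follows. Sec. 2 discusses earlier work, and Sec. 3 defines the models and the simulation tasks. Sec. 4 presents the results, and Sec. 5 gives conclusions and open questions. Complete proofs are in the appendices.

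## 2 Related works

Ref. [1] proved an expressivity separation between $\mathcal E_c$ and the unitary model on three qubits. Later work reduced the number of correction probabilities [2] and obtained a scalable separation from shallow unitary circuits using shared randomness [3]. These results compare quantum models with one another. Non-adaptive MBQC is known to be hard to sample when the output also identifies the random circuit that was executed [4, 5]. The models of Ref. [1] discard that information, and Theorem 1 shows that this matters.

Our sampling results use the free-fermion structure of the cluster-state automaton. Stephen *et al.* [6] read such circuits along the spatial direction and observed that, for this automaton, rotations at one boundary give matchgates. We borrow both ideas. Theorem 1 combines an averaging argument with a variant of Brod's simulation of matchgates on product inputs [7]. Quartic fermionic gates restore universality [8], and noisy versions have been studied through adaptive distillation [9] and classical simulation [10]. Theorem 2 extracts hardness from quartic gates whose signs have an arbitrarily small bias, without further adaptivity. Its use of repetition and classical decoding follows Bremner, Montanaro and Shepherd [11], who protected instantaneous quantum polynomial-time (IQP) circuits against bit flips on the output.

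Circuits with depolarizing noise and no fresh qubits approach the uniform distribution after logarithmic depth [12]. More refined simulations cover random circuits [13], most input states [14], and geometrically local circuits [15]. In these works the errors are unknown to the observer. In $\tilde{\mathcal E}_c$ they are recorded and used at the end, so a correlator is a *signed* average over error patterns. Theorem 3 evaluates such averages for worst-case angles and a fixed input.

Classical training combined with quantum sampling has been proposed for IQP models [16], where it rests on the commutativity of the gates. Here the underlying ansatz is universal, and classical training becomes possible because of the missing corrections. Worst-case hardness does not imply that a particular trained model is hard to sample, an issue examined in Ref. [17].

## 3 Methods

### 3.1 Variational MBQC with partial correction

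We use the circuit picture of Ref. [1], with $N\ge3$ qubits on a ring, $D$ layers, and input $|+\rangle:=|+\rangle^{\otimes N}$. Define

$$
T_c=H^{\otimes N}\prod_i CZ_{i,i+1},\qquad R_j=\prod_i e^{i\theta_i^jZ_i},\qquad U_c(\theta,s)=\prod_{j=D,\dots,1}T_cZ^{s^j}R_j ,
$$

where $Z^{s^j}=\prod_iZ_i^{s_i^j}$. The bits $s_i^j$ mark the uncorrected byproducts. They are independent, with

$$
\mathbb E\,(-1)^{s_i^j}=p_i^j .
$$

A single number $p$ means that all $p_i^j$ equal $p$. Measuring $U_c(\theta,s)|+\rangle$ in the $Z$ basis and averaging over $s$ gives the distribution $q$ of the model $\mathcal E_c$.

The propagated byproducts are the Pauli operators $F_0=I$ and $F_j=T_cZ^{s^j}F_{j-1}T_c^\dagger$. Let $\kappa_i^j\in\{0,1\}$ indicate whether $F_{j-1}$ anticommutes with $Z_i$. The model $\tilde{\mathcal E}_c$ applies

$$
F_D^\dagger\,U_c(\theta,s)=U_c\big((-1)^\kappa\theta,\,0\big), \tag{1}
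$$

and we denote its output distribution by $\tilde q$. Since $T_cZ_iT_c^\dagger=X_i$, we have, modulo two,

$$
\kappa^1=0,\qquad \kappa^2=s^1,\qquad \kappa^{j+1}=s^j+(\text{a linear function of }s^1,\dots,s^{j-1}). \tag{2}
$$

### 3.2 Cost and correlators

For $S\subseteq[N]$, define the correlator $C_S=\mathbb E_{x\sim\tilde q}(-1)^{\sum_{i\in S}x_i}$. Let $C_S^\pi$ be the same quantity for a target distribution $\pi$. The loss in Ref. [1] is the maximum mean discrepancy (MMD). For the kernel $\exp(-\|x-y\|^2/2\sigma)$ on bit strings, it equals [18]

$$
\mathcal L=\mathbb E_S\,(C_S-C_S^\pi)^2, \tag{3}
$$

where each index belongs to $S$ independently with probability $(1-e^{-1/(2\sigma)})/2$. For a mixture of Gaussian kernels, one also averages over $\sigma$.

### 3.3 Classical simulation

A sampler with output distribution $\hat q$ has *error* $\delta$ if its total variation distance from the model is at most $\delta$. It samples $\tilde q$ *within a factor* $\omega\ge1$ if $\tilde q(x)/\omega\le\hat q(x)\le\omega\tilde q(x)$ for all $x$.

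Our hardness results reduce from the following IQP distributions. Let $E$ consist of the subsets of $[n]$ of size one or two. For $w\in\mathbb Z_8^E$ and $y\in\{0,1\}^n$, set

$$
\mathcal I_w(y)=\bigg|\,2^{-n}\sum_{z\in\{\pm1\}^n}\ \prod_u z_u^{y_u}\ \exp\Big(\frac{i\pi}8\sum_{e\in E}w_e\prod_{u\in e}z_u\Big)\bigg|^2 . \tag{4}
$$

**Ising conjecture** (Conjecture 2 of Ref. [19]). *It is #P-hard to approximate $\mathcal I_w(0)$ to relative error $1/4+o(1)$ on a $1/24$ fraction of all $w$.*

Only Theorem 2(b) uses this conjecture. Throughout, $\tau$ denotes the trace normalized by $\tau(I)=1$.

## 4 Results

We treat sampling in Secs. 4.1 and 4.2, and training in Sec. 4.3. In Sec. 4.4 we isolate the role of the final Pauli correction.

### 4.1 Sampling without adaptiveness

At $p=0$, all angles after the first layer receive independent, uniformly random signs. The first layer still supplies $N$ arbitrary non-Clifford rotations, so stabilizer methods alone do not suffice.

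**Theorem 1.** *For $p=0$ and arbitrary angles, $\tilde q$ can be sampled classically with error $\delta$ in time $\mathrm{poly}(N,D,\log(1/\delta))$.*

*Proof.* See Appendix A. Averaging over the signs turns the later rotations into random Pauli operators. The marginals needed to sample the remaining circuit are sums of sixteen Pfaffians.

### 4.2 Sampling with arbitrarily little adaptiveness

Any fixed bias in the signs changes this conclusion.

**Theorem 2.** *Fix $p\in(0,1]$. Consider the instances of $\tilde{\mathcal E}_c$ whose angles are multiples of $\pi/8$ and vanish outside the first two layers.*

*(a) If they can be sampled in classical polynomial time within some constant factor, the polynomial hierarchy collapses to its third level.*

*(b) Under the Ising conjecture, the same collapse follows if they can be sampled in classical polynomial time with error $1/1200$.*

*Proof.* See Appendix B. Read along the ring, the model runs a second circuit on $D/2$ encoded qubits. The first layer provides its single-qubit gates. The second layer provides two-qubit gates with unknown signs of bias $p$. Three such gates form a parity measurement in which a wrong sign only flips the reported outcome. Repeating these measurements and taking majorities recovers samples of Eq. (4), without postselection.

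The instances have size polynomial in $n$ and $1/p$. Their output distributions do not depend on $p_i^j$ for $j\ge2$, so all of those probabilities may be set to zero.

### 4.3 Training with imperfect adaptiveness

At $p=1$, estimating a single correlator to constant accuracy is BQP-hard. Indeed, $T_c^L\propto I$ for some $L=O(N)$ [1]. A stretch of $L$ layers with one nonzero angle therefore implements a rotation generated by any chosen $T_c^kZ_iT_c^{-k}$. These generators include $Z_i$, $X_i$ and $X_{i-1}Z_iX_{i+1}$. With every second qubit kept in $|0\rangle$, they give all single-qubit gates and nearest-neighbor $XX$ rotations on the other qubits.

This hardness disappears once a constant fraction of the corrections is omitted.

**Theorem 3.** *Suppose that $p_i^j\le\lambda<1$ for all $i,j$. For arbitrary angles, any $S\subseteq[N]$ and any $\delta\in(0,1)$, a deterministic classical algorithm computes $C_S$ to additive error $\delta$ in time*

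$$
(ND/\delta)^{O(1/(1-\lambda))}.
$$

*Proof.* See Appendix C. The correlator is obtained from a product of signed transfer maps. Any block of logarithmically many consecutive maps is close to rank one, and its range can be found as a matrix product state. Hypercontractivity converts the resulting Hilbert–Schmidt error into an error bound for the actual input state.

**Corollary 1.** *Fix $\lambda<1$ and suppose all $p_i^j\le\lambda$. Given samples from $\pi$, the loss $\mathcal L$ and each of its partial derivatives can be estimated classically to additive error $\delta$, with high probability, in time $\mathrm{poly}(N,D,1/\delta)$.*

*Proof.* We may assume $\lambda\ge1/2$. As a function of one angle, $C_S$ has the form $a+b\cos2\theta+c\sin2\theta$, so its derivative is $C_S(\theta+\pi/4)-C_S(\theta-\pi/4)$. It is affine in each $p_i^j$, so that derivative is determined by the values at $0$ and $\lambda$. All these quantities are bounded. We can therefore estimate Eq. (3) and its derivatives by sampling $S$, applying Theorem 3, and estimating $C_S^\pi$ from the data. $\square$

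Theorem 3 also excludes a threshold theorem for computations read out as a parity. Unless $\mathrm{BQP}=\mathrm P$, no choice of angles makes such computations universal at a fixed $p<1$. The proof applies to any final correction of the output bits that is linear in $s$, even one that depends on the angles.

The running time cannot also be polynomial in $1/(1-\lambda)$ unless $\mathrm{BQP}=\mathrm P$. For $1-p=1/(10ND)$, no byproduct survives with probability at least $0.95$, and the problem is again BQP-hard.

### 4.4 Comparison between models $\tilde{\mathcal E}_c$ and $\mathcal E_c$

The model without the final correction is an ordinary noisy circuit. The following statement is an instance of the argument of Ref. [12], included for comparison.

**Proposition 1.** *If all $p_i^j\le\lambda<1$, the distribution $q$ of $\mathcal E_c$ can be sampled classically with error $\delta$ in time $(ND/\delta)^{O(1/(1-\lambda))}$.*

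*Proof.* See Appendix D. Shallow instances can be contracted directly, and deep instances are close to uniform.

The second step has no counterpart for $\tilde{\mathcal E}_c$. If only the first layer has nonzero angles and $D\equiv-1\pmod L$, then $C_{\{i\}}=\cos2\theta_i^1$ for every $p$, however large $D$ is.

Ref. [1] observed numerically that $\tilde{\mathcal E}_c$ is the more versatile model. Under the assumptions of Theorem 2(b), the two models also differ in complexity. At every fixed $0<p<1$, and for the same notion of error, $\mathcal E_c$ is easy to sample and $\tilde{\mathcal E}_c$ is hard.

## 5 Conclusion and outlook

We have located the computational thresholds of variational MBQC with a final Pauli correction. Sampling becomes hard as soon as $p>0$, whereas estimating correlators becomes hard only in the limit $p\to1$. In between, the MMD loss and its gradient can be evaluated without quantum hardware.

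These are asymptotic statements about an otherwise noiseless device. The exponent in Theorem 3 is large for $p$ close to one, and access to gradients does not guarantee that training converges. The hard instances are constructed specially, and we do not know whether training on natural data produces hard instances. It is also open whether nonlinear processing of the output bits can recover all of BQP at some fixed $p<1$. Finally, Theorem 1 uses the free-fermion structure of $T_c$, so other resource states may be hard to sample even without adaptiveness.

## References

[1] A. Majumder, M. Krumm, T. Radkohl, L. J. Fiderer, H. Poulsen Nautrup, S. Jerbi, H. J. Briegel, *Variational measurement-based quantum computation for generative modeling*, arXiv:2310.13524.

[2] A. Majumder, H. Poulsen Nautrup, H. J. Briegel, *Minimizing classical resources in variational measurement-based quantum computation for generative modeling*, arXiv:2604.11578.

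[3] A. Majumder, M. Krumm, H. Poulsen Nautrup, H. J. Briegel, *Representational separation between unitary and channel quantum generative models via shared classical randomness at shallow depth*, arXiv:2608.05110.

[4] X. Gao, S.-T. Wang, L.-M. Duan, *Quantum supremacy for simulating a translation-invariant Ising spin model*, Phys. Rev. Lett. 118, 040502 (2017).

[5] J. Miller, S. Sanders, A. Miyake, *Quantum supremacy in constant-time measurement-based computation*, Phys. Rev. A 96, 062320 (2017).

[6] D. T. Stephen, W. W. Ho, T.-C. Wei, R. Raussendorf, R. Verresen, *Universal measurement-based quantum computation in a one-dimensional architecture enabled by dual-unitary circuits*, arXiv:2209.06191.

[7] D. J. Brod, *Efficient classical simulation of matchgate circuits with generalized inputs and measurements*, Phys. Rev. A 93, 062332 (2016).

[8] S. Bravyi, A. Kitaev, *Fermionic quantum computation*, Ann. Phys. 298, 210 (2002).

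[9] S. Bravyi, *Universal quantum computation with the $\nu=5/2$ fractional quantum Hall state*, Phys. Rev. A 73, 042313 (2006).

[10] J. Heo, S. Park, C. Oh, *Classical simulation of quantum circuits with noisy magic inputs*, arXiv:2601.10111.

[11] M. J. Bremner, A. Montanaro, D. J. Shepherd, *Achieving quantum supremacy with sparse and noisy commuting quantum computations*, Quantum 1, 8 (2017).

[12] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan, *Limitations of noisy reversible computation*, arXiv:quant-ph/9611028.

[13] A. A. Mele *et al.*, *Noise-induced shallow circuits and absence of barren plateaus*, arXiv:2403.13927.

[14] T. Schuster, C. Yin, X. Gao, N. Y. Yao, *A polynomial-time classical algorithm for noisy quantum circuits*, arXiv:2407.12768.

[15] J. Nelson, J. Rajakumar, C. Yin, Y. F. Zhang, M. J. Gullans, *A polynomial-time classical sampler for noisy quantum circuits from statistical mechanics*, arXiv:2610.00548.

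[16] E. Recio-Armengol, S. Ahmed, J. Bowles, *Train on classical, deploy on quantum*, arXiv:2503.02934.

[17] G. Crognaletti *et al.*, *Train classically, deploy classically: spoofing quantum generative modeling?*, arXiv:2612.00529.

[18] M. S. Rudolph *et al.*, *Trainability barriers and opportunities in quantum generative modeling*, npj Quantum Inf. 10, 116 (2024).

[19] M. J. Bremner, A. Montanaro, D. J. Shepherd, *Average-case complexity versus approximate simulation of commuting quantum computations*, Phys. Rev. Lett. 117, 080501 (2016), arXiv:1504.07999.

[20] M. J. Bremner, R. Jozsa, D. J. Shepherd, *Classical simulation of commuting quantum computations implies collapse of the polynomial hierarchy*, Proc. R. Soc. A 467, 459 (2011).

[21] L. Stockmeyer, *On approximation algorithms for #P*, SIAM J. Comput. 14, 849 (1985).

[22] C. King, *Hypercontractivity for semigroups of unital qubit channels*, Commun. Math. Phys. 328, 285 (2014), arXiv:1210.8412.

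[23] R. A. Horn, C. R. Johnson, *Topics in Matrix Analysis* (Cambridge University Press, 1991), Sec. 3.3.

[24] A. Deshpande, L. Rademacher, *Efficient volume sampling for row/column subset selection*, FOCS 2010.

## A Proof of Theorem 1

At $p=0$ the bits $s$ are uniform. By Eq. (2), the bits of $\kappa^2,\dots,\kappa^D$ are then independent and uniform. Averaging a rotation over its sign gives

$$
\tfrac12\sum_\pm e^{\pm i\theta Z}\rho\,e^{\mp i\theta Z}=\cos^2\!\theta\,\rho+\sin^2\!\theta\,Z\rho Z .
$$

We sample these $Z$ operators and propagate them through $T_c$ to the output, where they flip known bits. It remains to sample from $T_c^D|\psi\rangle$, where $|\psi\rangle=R_1|+\rangle$ is a product state.

The $2N+1$ operators

$$
c=Y_1\cdots Y_N,\qquad a_i=X_iY_{i+1}\cdots Y_N,\qquad b_i=Z_iY_{i+1}\cdots Y_N
$$

square to $I$ and anticommute pairwise. Call an operator *elementary* if it has the form $\alpha+\beta\gamma\gamma'$, where $\gamma,\gamma'$ are two of these generators. It equals $\gamma(\alpha\gamma+\beta\gamma')$, a product of two linear combinations of generators.

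For such linear combinations $v_1,\dots,v_{2r}$, Wick's formula states that $\tau(v_1\cdots v_{2r})$ is the Pfaffian of the antisymmetric matrix with entries $\tau(v_kv_l)$, $k<l$. It follows by anticommuting $v_1$ around the trace, which gives the Pfaffian recursion. Hence the trace of a product of elementary operators is computable in polynomial time.

Up to phases,

$$
Y_i\propto a_ib_i,\quad Z_iZ_{i+1}\propto b_ia_{i+1}\ \ (i<N),\quad Y_1\cdots Y_{i-1}Z_i\propto ca_i,\quad cZ_NZ_1\propto b_Na_1 .
$$

We use these identities for the input, the measurement and the circuit.

*Input.* Let $|y\rangle$ be the state with all $Y_i=1$. For suitable coefficients,

$$
|\psi\rangle=\prod_{i=1,\dots,N}(\alpha_i+\beta_iY_1\cdots Y_{i-1}Z_i)\,|y\rangle ,
$$

because the factor $i=N$ acts first and each string of $Y$ operators acts on untouched qubits. Also $|y\rangle\langle y|=\prod_i(1+Y_i)/2$. So $|\psi\rangle\langle\psi|$ is a product of elementary operators.

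*Measurement.* The projector onto given values of the first $k$ bits is a product of the elementary operators $(1\pm Z_1)/2$ and $(1\pm Z_iZ_{i+1})/2$, $i<k$.

*Circuit.* The identities $CZ=e^{i\pi(1-Z)(1-Z')/4}$ and $HZ=e^{-i\pi Y/4}$ give, up to a phase,

$$
T_c=\prod_ie^{-i\pi Y_i/4}\prod_ie^{i\pi Z_iZ_{i+1}/4}.
$$

Replace the boundary term $Z_NZ_1$ by $\pm cZ_NZ_1$ and call the result $T_\pm$. Every factor commutes with $c$, so $T_c^D=\sum_\pm T_\pm^D(1\pm c)/2$. Both $T_\pm$ and $c=\prod_iY_i$ are products of elementary operators. Thus $T_c^D$ is a sum of four such products.

The marginal probability of the first $k$ bits is therefore a sum of sixteen Pfaffians of size $O(ND)$. We sample the bits one after another. Polynomially many digits in $N$, $D$ and $\log(1/\delta)$ suffice for error $\delta$. $\square$

## B Proof of Theorem 2

### B.1 The circuit along the ring

Let $G_1,\dots,G_M$ be Pauli strings of weight one or two on $n'$ qubits, and let $\phi_1,\dots,\phi_M$ be angles. For $\eta\in\{\pm1\}^M$, define

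$$
V_\eta=\prod_{r=M,\dots,1}e^{i\eta_r\phi_rG_r}.
$$

Let $\epsilon\in\{\pm1\}^M$ have independent entries, with $\epsilon_r=1$ if $G_r$ has weight one and $\mathbb E\,\epsilon_r=p$ if it has weight two. Products of vectors are taken entrywise.

**Lemma 1.** *In polynomial time one can construct an instance of $\tilde{\mathcal E}_c$ with $D=2n'$ and $N=O(MD^2)$, whose nonzero angles lie in the first two layers and equal $\pm\pi/4$ or $\pm\phi_r$, with the following property. From its output $x$ one can efficiently compute $\sigma\in\{\pm1\}^M$ and an $n'$-qubit Pauli string $P$ such that*

$$
\Pr[\sigma,P]=2^{-M}\,\mathbb E_\epsilon\,|\tau(PV_{\sigma\epsilon})|^2 . \tag{5}
$$

*Proof.* **Exchanging space and time.** Label the ring by $t=0,\dots,N-1$. On an open chain of $D$ qubits, let $T_o=H^{\otimes D}\prod_{j<D}CZ_{j,j+1}$. Then

$$
\langle x|U_c(\theta,0)|+\rangle=2^{-N/2}\operatorname{Tr}\prod_{t=N-1,\dots,0}T_o\,Z_D^{x_t}\,e^{i\sum_j\theta_t^jZ_j}. \tag{6}
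$$

Indeed, after inserting computational bases, both sides equal

$$
2^{-N(D+1)/2}\sum_{z\in\{0,1\}^{N\times D}}\ \prod_{t,j}e^{i\theta_t^j(-1)^{z_t^j}}(-1)^{z_t^jz_{t+1}^j+z_t^jz_t^{j+1}},
$$

where $z^{D+1}=x$ and $t$ is taken modulo $N$.

Put $g_t=T_o^{-t}Z_1T_o^t$. Omitting operators outside the chain, we have $T_o^\dagger X_jT_o=Z_j$ and $T_o^\dagger Z_jT_o=Z_{j-1}X_jZ_{j+1}$. Induction gives

$$
g_j=X_jZ_{j+1},\qquad g_{2D+1-j}=Z_jX_{j+1}\qquad(0\le j\le D),
$$

and $g_{t+2D+2}=g_t$. This list has three consequences.

- The $g_t$ generate all Pauli strings up to phases. In particular, $T_o^{2D+2}\propto I$.
- Among them, $g_0$ anticommutes only with $g_{\pm1}$. By conjugation, $g_t$ anticommutes only with $g_{t\pm1}$.
- We have $Z_2=g_{-1}g_1$ and $Z_D=g_{D+1}$.

Take $N$ to be a multiple of $2D+2$, and set $\theta^j=0$ for $j\ge3$. By Eqs. (1), (2) and (6), the probability of $x$ given $s$ is

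$$
2^{-N}\bigg|\operatorname{Tr}\prod_{t=N-1,\dots,0}g_{t+D+1}^{x_t}\ e^{i\theta_t^1g_t}\ e^{i(-1)^{s_t^1}\theta_t^2\,g_{t-1}g_{t+1}}\bigg|^2 . \tag{7}
$$

**Encoding.** For $1\le k\le2D$, let $\gamma_k$ be $g_0\cdots g_{k-1}$ multiplied by a phase that makes it Hermitian. It anticommutes with $g_k$ and commutes with $g_{k+1},\dots,g_{2D-1}$. Hence the $\gamma_k$ anticommute pairwise. For $1\le k<2D$ we have $g_k\propto\gamma_k\gamma_{k+1}$. Conjugation by $e^{i\pi g_k/4}$ therefore exchanges $\gamma_k$ and $\gamma_{k+1}$ up to signs, and fixes the others.

Use the standard encoding

$$
\bar X_k=i\gamma_{3k-2}\gamma_{3k-1},\qquad \bar Z_k=i\gamma_{3k-1}\gamma_{3k}\qquad(1\le k\le n').
$$

These operators obey the Pauli relations. The encoded version $\bar G_r$ of $G_r$ is proportional to a product of two or four distinct $\gamma$'s, according to its weight. So there is a product $K_r$ of $O(D)$ gates $e^{i\pi g_k/4}$ with

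$$
\bar G_r=\pm K_r^\dagger g_1K_r\quad\text{or}\quad\bar G_r=\pm K_r^\dagger g_1g_3K_r .
$$

We implement gate $r$ by $K_r$, then a *central* rotation by $\pm\phi_r$ about $g_1$ or $g_1g_3$, then $K_r^\dagger$.

Divide the ring into stretches of $2D+2$ sites, and give each individual rotation its own stretch, with all other angles zero. A rotation about $g_k$ uses $\theta_t^1$ at the site $t\equiv k$. A rotation about $g_1g_3$ uses $\theta_t^2$ at the site $t\equiv2$. By Eq. (7), exactly the latter rotations acquire independent signs $\epsilon_r$ of mean $p$. Insert an idle stretch, with all angles zero, immediately before each central rotation and at the end.

**Reading the output.** Move all factors $g_{t+D+1}^{x_t}$ in Eq. (7) to the left. When they pass a gate belonging to $K_r$ or $K_r^\dagger$, conjugate them by that Clifford gate. When they pass a central rotation, flip its angle if they anticommute with its generator. Up to a phase, the product becomes

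$$
P(x)\,\bar V_{\sigma(x)\epsilon}.
$$

The map $x\mapsto(\sigma(x),P(x))$ is efficiently computable and does not depend on $\epsilon$. It is a homomorphism from $\mathbb Z_2^N$ to the product of $\{\pm1\}^M$ and the $D$-qubit Pauli group modulo phases.

This map is onto. The bits of an idle stretch can insert any Pauli string, so choosing them in order sets $\sigma_1,\dots,\sigma_M$ and finally $P$ to any desired values. Each pair $(\sigma,P)$ thus has $2^{N-M}4^{-D}$ preimages. By Eq. (7), its probability given $\epsilon$ is $2^{-M}|\tau(P\bar V_{\sigma\epsilon})|^2$. This vanishes unless $P$ is an encoded Pauli string up to a phase, and the encoding preserves $\tau$. This proves Eq. (5). $\square$

### B.2 Removing the unknown signs

Define $J_w(\xi,y)=2^{-|E|}\,\mathcal I_{\xi w}(y)$ for $\xi\in\{\pm1\}^E$. This is an IQP sample whose weights have uniformly random but *known* signs.

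**Lemma 2.** *Given $w$ and $\delta>0$, one can construct, in time $\mathrm{poly}(n,1/p,\log(1/\delta))$, an instance of the kind in Theorem 2 and an efficiently computable function of its output whose distribution is within total variation distance $\delta$ of $J_w$.*

*Proof.* For $a,b,c\in\{\pm1\}$, direct multiplication gives

$$
(1+icZ)(1+ibY)(1+iaX)=(1-abc)+i(a+bc)X+i(b-ac)Y+i(c+ab)Z .
$$

Consequently,

$$
e^{i\pi cZ/4}e^{i\pi bY/4}e^{i\pi aX/4}=
\begin{cases}
i(aX+cZ)/\sqrt2,&abc=+1,\\
(I+ibY)/\sqrt2,&abc=-1.
\end{cases} \tag{8}
$$

The two cases have disjoint Pauli supports, so observing a Pauli component reveals $abc$.

Let $m=\binom n2$ and let $\ell$ be odd. Take one data qubit for each $e\in E$, writing $u$ for the singleton $\{u\}$, and apply $e^{i\pi w_eZ_e/8}$ to it. For each pair $e=\{u,v\}$, take $\ell$ ancillas. For each such ancilla $k$, apply in order

$$
e^{i\pi Z_uX_k/4},\qquad e^{i\pi Z_vY_k/4},\qquad e^{i\pi Z_eZ_k/4}.
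$$

Apply Lemma 1 to this circuit and condition on $\sigma$ and $\epsilon$. Let $\sigma_e$ be the sign of the single-qubit gate on $e$. Let $\sigma_k$ and $\epsilon_k$ be the products of the corresponding signs over the three gates of ancilla $k$. Before conditioning, the $\epsilon_k$ are independent with mean $p^3$.

The circuit is diagonal on the data, so the data part of $P$ is a product of $Z$ operators. Let $z\in\{\pm1\}^E$ denote the data values. Put $o_k=+1$ if the component $P_k$ on ancilla $k$ is $X$ or $Z$, and $o_k=-1$ otherwise. By Eq. (8), that ancilla contributes zero to $\tau(PV_{\sigma\epsilon})$ unless

$$
z_uz_vz_e=o_k\sigma_k\epsilon_k . \tag{9}
$$

When Eq. (9) holds, it contributes $2^{-1/2}$ times $1$, $z_u$, $z_v$ or $z_e$ for $P_k=I,X,Y,Z$ respectively, up to a phase independent of $z$. Multiply these monomials with the monomial from the data part of $P$, and write the result as $\prod_ez_e^{h_e}$. Define $y_u=\sum_{e\ni u}h_e\bmod2$. Both $h$ and $y$ are functions of $P$ alone.

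The trace vanishes unless the right-hand side of Eq. (9) has a common value $\beta_e$ for all ancillas of each pair $e$. In that case, substitute $z_e=\beta_ez_uz_v$ and compare with Eq. (4). This gives

$$
|\tau(PV_{\sigma\epsilon})|^2=2^{-m\ell-2m}\,\mathcal I_{\xi w}(y),\qquad \xi_e=\sigma_e\beta_e ,
$$

where $\beta_e=1$ for singletons.

For given $\beta$ and $y$, there are two choices for each $P_k$, and then $2^m$ choices for the data part of $P$. Hence

$$
\Pr[\beta,y\mid\sigma,\epsilon]=2^{-m}\,\mathcal I_{\xi w}(y).
$$

By Eq. (5), $\sigma$ is uniform and independent of $\epsilon$. It follows that $(\xi,y)$ has distribution exactly $J_w$.

It remains to recover $\beta$ from the output. Each ancilla of $e$ provides the observed sign $o_k\sigma_k=\beta_e\epsilon_k$. We take the majority of these $\ell$ signs. By Hoeffding's inequality, all $m$ majorities are correct except with probability at most $m\,e^{-\ell p^6/2}$. Choosing $\ell\ge2p^{-6}\ln(m/\delta)$ proves the lemma. $\square$

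### B.3 Multiplicative error

We use two results from Ref. [20]. First, every language in PP is decided with any desired constant error $\varepsilon>0$ by a uniform family of postselected IQP circuits with diagonal gates $Z$, $CZ$ and $e^{i\pi Z/8}$. Their output distributions have the form $\mathcal I_w$. Second, $\mathrm{PP}\subseteq\mathrm{postBPP}$ implies that the polynomial hierarchy collapses to its third level.

Every nonzero value of $\mathcal I_w$ is at least $4^{-8n}$. Indeed, $4^n\mathcal I_w(y)$ is then a nonzero algebraic integer in $\mathbb Q(e^{i\pi/8})$. Its eight conjugates have modulus at most $4^n$, and their product is a nonzero integer.

Let $A$ be the postselection event and $B\subseteq A$ the event of a wrong answer. Then $\mathcal I_w(A)\ge4^{-8n}$ and $\mathcal I_w(B)\le\varepsilon\,\mathcal I_w(A)$. Apply Lemma 2 with $\delta=\varepsilon\,2^{-|E|}4^{-8n}$. Run the assumed sampler with factor $\omega$, decode its output, and postselect on $\xi=(1,\dots,1)$ and $y\in A$. This event has positive probability, and the conditional probability of a wrong answer is at most $2\varepsilon\omega^2/(1-\varepsilon)$. For $\varepsilon=1/(10\omega^2)$, this is less than $1/3$. Hence $\mathrm{PP}\subseteq\mathrm{postBPP}$, which proves (a).

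### B.4 Total variation error

We adapt the argument of Ref. [19] to the random signs $\xi$. That work proves that $\mathcal I_w(0)\ge2^{-n-1}$ for at least a $1/12$ fraction of all $w$.

A sampler with error $1/1200$, combined with Lemma 2 for a small constant $\delta$, gives a classical sampler whose distribution satisfies $\|\hat J_w-J_w\|_{\ell_1}\le1/576$ for every $w$.

Given an instance $w^*$, choose $\xi$ and $y$ uniformly and set $w=\xi(w^*-4y)$, where $4y$ is subtracted from the singleton weights. Since $e^{i\pi z_u/2}=iz_u$, we have $\mathcal I_{\xi w}(y)=\mathcal I_{w^*}(0)$. If $w^*$ is uniform, then so is $(w,\xi,y)$. Therefore

$$
\Delta=\big|2^{|E|}\hat J_w(\xi,y)-\mathcal I_{w^*}(0)\big|\qquad\text{satisfies}\qquad\mathbb E\,\Delta\le2^{-n}/576 .
$$

Markov's inequality gives $\Pr[\Delta>2^{-n-3}]\le1/72$. Applying it again, at most a $1/24$ fraction of the $w^*$ have $\Pr[\Delta>2^{-n-3}\mid w^*]>1/3$. So for at least a $1/12-1/24=1/24$ fraction of the $w^*$, we have $\Delta\le\mathcal I_{w^*}(0)/4$ with probability at least $2/3$.

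By Stockmeyer's theorem [21], a randomized polynomial-time algorithm with an NP oracle can approximate any output probability of a classical polynomial-time sampler to inverse-polynomial relative error. Apply it to $\hat J_w(\xi,y)$, and take the median over independent choices of $(\xi,y)$. This approximates $\mathcal I_{w^*}(0)$ to relative error $1/4+o(1)$ on a $1/24$ fraction of instances. The Ising conjecture then gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and Toda's theorem gives the collapse. This proves (b). $\square$

## C Proof of Theorem 3

We may assume $\lambda>0$. We use the norms $\|W\|_r=\tau(|W|^r)^{1/r}$ and the inner product $\langle W,W'\rangle=\tau(W^\dagger W')$, for which the Pauli strings are orthonormal. Adjoints, singular values and traces ($\operatorname{tr}$) of linear maps on operators refer to this inner product.

### C.1 Signed transfer maps

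Let $Z_S=\prod_{i\in S}Z_i$. Up to a phase, $F_D$ is a product of fixed Pauli strings raised to the powers $s_i^j$. Hence

$$
F_DZ_SF_D^\dagger=\prod_j\chi_j(s^j)\,Z_S
$$

for efficiently computable characters $\chi_j:\mathbb Z_2^N\to\{\pm1\}$. With $U_j=T_cZ^{s^j}R_j$, independence of the layers gives

$$
C_S=\langle+|\,\mathcal M_1\cdots\mathcal M_D(Z_S)\,|+\rangle,\qquad\mathcal M_j(W)=\mathbb E\big[\chi_j(s^j)\,U_j^\dagger WU_j\big]. \tag{10}
$$

These maps need not be positive, but they are contractions in every norm $\|\cdot\|_r$. Each is a matrix product operator on the ring with bond dimension at most four. A product of $k$ such maps and their adjoints, traced against a product map or evaluated between product operators, can therefore be contracted in $N2^{O(k)}$ arithmetic operations.

Let $\Lambda$ be the product channel that multiplies $I,X,Y,Z$ on each qubit by $1,\lambda,\lambda^2,\lambda$. We claim that

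$$
\mathcal M_j\mathcal M_{j+1}=\mathcal A\,\Lambda\,\mathcal A', \tag{11}
$$

where $\mathcal A$ and $\mathcal A'$ are contractions in every $\|\cdot\|_r$. To see this, commute diagonal operators to obtain

$$
U_{j+1}U_j=\big(T_cR_{j+1}H^{\otimes N}\big)\,Q_s\,\Big(\prod_iCZ_{i,i+1}\,R_j\Big),\qquad Q_s=X^{s^{j+1}}Z^{s^j}.
$$

The outer unitaries do not depend on $s$. Choose a Pauli string $Q$ whose commutation sign with $Q_s$ is $\chi_j(s^j)\chi_{j+1}(s^{j+1})$ for all $s$. Then

$$
\mathbb E\big[\chi_j\chi_{j+1}\,Q_s^\dagger WQ_s\big]=Q\;\mathbb E\big[Q_s^\dagger(QW)Q_s\big].
$$

Left multiplication by $Q$ preserves all the norms. A bit of bias $p_i^j\le\lambda$ is the sum of independent bits of biases $\lambda$ and $p_i^j/\lambda$. So the channel on the right is $\Lambda$ composed with a mixture of Pauli conjugations. This proves Eq. (11).

### C.2 Blocks of logarithmic depth

Set $\eta=\delta/(6D)$. Let $m$ be the smallest integer with

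$$
\mu:=\lambda^m\le\min\{1/(5N),\,\eta^4\},
$$

so that $m=O(\log(ND/\delta)/(1-\lambda))$. If $D<2m$, contract Eq. (10) directly. Otherwise write $\mathcal M_1\cdots\mathcal M_D=B_0B_1\cdots B_K$, where each block contains at least $2m$ and fewer than $4m$ layers. By Eq. (11), each block consists of $m$ copies of $\Lambda$ interleaved with contractions.

**Lemma 3.** *Every block $B$ satisfies $\|B(W)\|_\infty\le2\|W\|_2$ for all $W$. Its singular values $d_1\ge d_2\ge\cdots$ satisfy $\sum_{k\ge2}d_k^2\le2\eta^2$.*

*Proof.* Theorem 1 of Ref. [22] concerns semigroups $e^{-t\mathcal H}$ of unital qubit channels, where $\mathcal H$ is self-adjoint and has smallest eigenvalue one on traceless matrices. For $1<r\le r'<\infty$, it states that every tensor power of $e^{-t\mathcal H}$ is a contraction from $\|\cdot\|_r$ to $\|\cdot\|_{r'}$ if $e^{-2t}\le(r-1)/(r'-1)$. Taking $\mathcal H=\operatorname{diag}(0,1,2,1)$ and $e^{-t}=\lambda$ gives

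$$
\|\Lambda(W)\|_{1+(r-1)/\lambda^2}\le\|W\|_r\qquad\text{for all matrices }W. \tag{12}
$$

Applying this $m$ times yields $\|B(W)\|_r\le\|W\|_2$ for $r=1+\mu^{-2}\ge N$. The first claim follows from $\|\cdot\|_\infty\le2^{N/r}\|\cdot\|_r$.

For the second claim we use Horn's inequality [23]: the product of the $r$ largest singular values is submultiplicative, for every $r$. Thus $d_1\cdots d_r$ is at most the product of the $r$ largest eigenvalues of $\Lambda^m$. The case $r=2$ gives $d_2^2\le d_1d_2\le\mu$. Inequalities between all such partial products imply the corresponding inequality between sums [23], so

$$
\sum_kd_k\le\operatorname{tr}\Lambda^m=(1+\mu)^{2N}\le2 .
$$

Therefore $\sum_{k\ge2}d_k^2\le2\sqrt\mu\le2\eta^2$. $\square$

For an unsigned unital channel, the leading singular vector would be the identity. Here it depends on the angles and on $S$, and we have to find it. We do so by deterministic column selection, in the spirit of Ref. [24].

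**Lemma 4.** *Suppose a block satisfies $\operatorname{tr}B^\dagger B\ge\eta^2$. In $\mathrm{poly}(N)\,2^{O(m)}$ operations one can find a Pauli string $P$ such that the orthogonal projector $\Pi$ onto $u=B(P)/\|B(P)\|_2$ satisfies $\|B-\Pi B\|_{2\to2}\le\sqrt5\,\eta$.*

*Proof.* Put $G=B^\dagger B$ and $\rho=\operatorname{tr}G^2/\operatorname{tr}G$. For Pauli strings $P$, define

$$
f(P)=\big\langle P,\big(G^2-(\rho-\eta^2)G\big)P\big\rangle .
$$

Then $\sum_Pf(P)=\eta^2\operatorname{tr}G\ge\eta^4$. The sum of $f$ over all strings with a given prefix can be computed by contracting $O(m)$ layers. Fix the letters of $P$ one at a time, always choosing the largest of the four sums. The resulting string has $f(P)\ge4^{-N}\eta^4$.

Since $0\le G\le1$, we have $\|B(P)\|_2^2\ge f(P)/2>0$, so $u$ is well defined. Positivity of $f(P)$ also gives

$$
\|B^\dagger u\|_2^2=\frac{\langle P,G^2P\rangle}{\langle P,GP\rangle}\ge\rho-\eta^2 .
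$$

The sum of the squared singular values of $B-\Pi B$ is therefore

$$
\operatorname{tr}G-\|B^\dagger u\|_2^2\le\frac{(\operatorname{tr}G)^2-d_1^4}{\operatorname{tr}G}+\eta^2\le2\sum_{k\ge2}d_k^2+\eta^2\le5\eta^2 .\qquad\square
$$

### C.3 The algorithm

If $\operatorname{tr}B_k^\dagger B_k<\eta^2$ for some $k\ge1$, output zero. In this case $\|B_1\cdots B_K(Z_S)\|_2\le\eta$, and Lemma 3 applied to $B_0$ gives $|C_S|\le2\eta$.

Otherwise, find $u_k$ and $\Pi_k$ for $k=1,\dots,K$ by Lemma 4. Set $u_{K+1}=Z_S$ and output

$$
\langle+|B_0(u_1)|+\rangle\prod_{k=1}^K\langle u_k,B_k(u_{k+1})\rangle . \tag{13}
$$

This is Eq. (10) with each $B_k$, $k\ge1$, replaced by $\Pi_kB_k$. All these maps are contractions, so the replacement changes the input of $B_0$ by at most $\sqrt5K\eta$ in $\|\cdot\|_2$. By Lemma 3, the output changes by at most $2\sqrt5K\eta<3\delta/4$.

Each $u_k$ is obtained from a Pauli string by applying at most one block and normalizing. Every factor of Eq. (13) is therefore a contraction of $O(m)$ layers. All nonzero quantities by which we divide are at least $4^{-N}\eta^4/2$, so polynomially many digits keep the rounding error below $\delta/4$. The total time is

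$$
\mathrm{poly}(N,D,\log(1/\delta))\,2^{O(m)}=(ND/\delta)^{O(1/(1-\lambda))}.\qquad\square
$$

## D Proof of Proposition 1

Assume $0<\lambda,\delta<1$, and let $m$ be the smallest integer with $N\lambda^{2m}\le\delta^2$. If $D<2m$, compute the marginals of $q$ by contraction, at cost $N2^{O(m)}$ each, and sample the bits in order.

Suppose $D\ge2m$. The layers of $\mathcal E_c$ are the adjoints of the maps in Eq. (10) with all $\chi_j=1$, so the adjoint of Eq. (11) applies. Let $W_0=2^N|+\rangle\langle+|$ and $W=\mathcal E_c(W_0)$. Using Eq. (12) $m$ times, starting from $r=1+\lambda^{2m}$, gives

$$
\|W\|_2\le\|W_0\|_r=2^{N(1-1/r)}\le2^{\delta^2}.
$$

Since $\tau(W)=1$,

$$
\|W-I\|_1^2\le\|W\|_2^2-1\le4^{\delta^2}-1\le3\delta^2 .
$$

The total variation distance between $q$ and the uniform distribution is at most $\|W-I\|_1/2<\delta$. It therefore suffices to output a uniformly random string. $\square$
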